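\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FOUR}{\mathcal{FOUR}}
\newcommand{\Fix}{\mathit{Fix}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\pf}{\noindent{\sc Proof}. }
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak}

\begin{document}
\title{The Order Structure of Parameterized Models of Programs in
Multi-valued Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

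\begin{abstract}
Loyer, Spyratos and Stamate attach to a Fitting program one family of
models for each of Belnap's four values, taken as a default, and prove
four identities between the bounds of each family. We extend their
theorem and give it a converse. Over any complete interlaced bilattice
with negation, we replace the default by two sets of valuations. The
resulting family is nonempty for all programs exactly when every member
of the first set is below every member of the second in the knowledge
ordering. It is then a complete lattice, and its bounds satisfy the four
identities.

All these families are defined inside the lattice of supported models by
closure and interior operators, which obey four laws. We prove that there
are no others, in the following sense. For four-valued defaults on
finitely many sorts of atoms, every finite lattice with operators obeying
the laws arises, up to isomorphism, from a finite ground four-valued
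program. We also characterize the structures that arise from finite
ground conventional programs. As an application, we determine all
quantifier-free lattice relations that always hold between the least and
greatest members of the four original families.
\end{abstract}

\section{Introduction}

Circular rules need not determine the values of their atoms, and a
semantics must then appeal to a default. Loyer, Spyratos and Stamate
\cite{lss} take as default a value $\alpha$ of Belnap's logic $\FOUR$:
false ($\F$), true ($\T$), unknown ($\U$) or inconsistent ($\I$). Each
choice selects some of the supported models of a program, called its
$\alpha$-fixed models. For example, the program
\[
\left\{
\begin{array}{lll}
\mathrm{safe} & \leftarrow & \mathrm{safe}\vee\neg\,\mathrm{leak}\\
\mathrm{leak} & \leftarrow & \mathrm{leak}\wedge\neg\,\mathrm{safe}
\end{array}
\right.
\]
has four supported models, in which (safe, leak) is $(\U,\U)$, $(\T,\F)$,
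$(\F,\T)$ or $(\I,\I)$. Table 1 shows those selected by each default.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Approach & $\alpha$ & $\alpha$-fixed models\\
\hline
Pessimistic & $\F$ & $(\T,\F)$\\
Optimistic & $\T$ & $(\T,\F)$\\
Skeptical & $\U$ & $(\U,\U)$, $(\T,\F)$\\
Inconsistent & $\I$ & $(\T,\F)$, $(\I,\I)$\\
\hline
\end{tabular}

\smallskip
Table 1 - {\it The four families of the example}
\end{center}

The $\alpha$-fixed models are the fixpoints of an operator. This operator
has least and greatest fixpoints $\Fix_\U^\alpha$ and $\Fix_\I^\alpha$ in
the knowledge ordering, and extreme oscillation points $\Fix_\F^\alpha$
and $\Fix_\T^\alpha$ in the truth ordering. The main theorem of
\cite{lss}, Theorem 3 there, states that over an infinitely distributive
bilattice
\begin{equation}\label{four}
\begin{aligned}
\Fix_\U^\alpha&=\Fix_\F^\alpha\otimes\Fix_\T^\alpha, &\qquad
\Fix_\F^\alpha&=\Fix_\U^\alpha\wedge\Fix_\I^\alpha,\\
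\Fix_\I^\alpha&=\Fix_\F^\alpha\oplus\Fix_\T^\alpha, &
\Fix_\T^\alpha&=\Fix_\U^\alpha\vee\Fix_\I^\alpha .
\end{aligned}
\end{equation}
The case $\alpha=\F$, that of stable models, is due to Fitting
\cite{fitting}.

These identities concern one family at a time, and only its bounds. Yet
the families constrain one another. In Table 1 the least pessimistic and
least optimistic models coincide. We shall see that this always forces
the least inconsistent model to coincide with them, although it does not
force the least skeptical one to do so. Our aim is to find all the
constraints on the position of the families in the lattice of supported
models. We obtain three results.

\begin{enumerate}
\item We replace $\alpha$ by an \emph{assumption}, made of two arbitrary
sets of valuations, and we determine exactly which assumptions select a
model of every program. For these, the family is a complete lattice whose
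bounds in the two orderings satisfy (\ref{four}). This holds for all
Fitting programs over complete interlaced bilattices with negation, and
it contains the theorem of \cite{lss} (Theorem~\ref{family} and
Proposition~\ref{alpha}).

\item The families of a program are all defined by one system of closure
and interior operators, which obeys four laws (Theorem~\ref{laws}). Our
main result is the converse (Theorem~\ref{converse}). For four-valued
defaults on finitely many sorts of atoms, every finite lattice with
operators obeying these laws comes, up to isomorphism, from a finite
ground program over $\FOUR$. One further condition characterizes the
systems that come from conventional programs.

\item For the four families of \cite{lss}, we give three explicit
conditions on their least and greatest members, and show that they imply
every quantifier-free lattice relation between these models that holds
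for all programs (Theorem~\ref{extremal}).
\end{enumerate}

The closest earlier extension of \cite{lss} is the any-world approach of
Loyer and Straccia \cite{awa}; see also \cite{hyp,epistemic}. It takes a
single arbitrary valuation as default and generalizes the well-founded
and stable semantics to that setting. We borrow from it the notion of a
safe valuation. Approximation fixpoint theory \cite{dmt} treats stable
models over arbitrary complete lattices, so working without
distributivity is not in itself new. Semantics that exchange least and
greatest fixpoints are also studied in \cite{hitzler}. The question of
which sets of models can be realized has been studied for single
two-valued semantics \cite{strass} and for pairs of argumentation
semantics \cite{dunne}. To our knowledge, the joint order structure of
the parameterized families has not been determined before, even for the
four defaults of \cite{lss}.

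Section 2 fixes the notation. Section 3 defines the operators and the
families, and states the converse. Section 4 applies it to the four
original semantics, and Section 5 concludes. The converse is proved in
the Appendix.

\section{Preliminaries}

\subsection{Bilattices}

A bilattice is a set with two bounded lattice orderings. The truth
ordering $\leq_t$ has meet $\wedge$, join $\vee$, bottom $\F$ and top
$\T$. The knowledge ordering $\leq_k$ has meet $\otimes$, join $\oplus$,
bottom $\U$ and top $\I$. The bilattice is \emph{interlaced} if all four
operations are monotone for both orderings. A \emph{negation} is an
involution that reverses $\leq_t$ and preserves $\leq_k$.

By the representation theorem \cite{avron}, an interlaced bilattice with
negation is isomorphic to $L\times L$ for a bounded lattice $L$, with
$\neg(x_1,x_2)=(x_2,x_1)$ and
\[
x\leq_k y\iff x_1\leq y_1,\ x_2\leq y_2,\qquad
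x\leq_t y\iff x_1\leq y_1,\ x_2\geq y_2 .
\]
Thus $\F=(0,1)$, $\T=(1,0)$, $\U=(0,0)$ and $\I=(1,1)$. Throughout, $\B$
is a complete bilattice of this form. We assume no distributive law. The
case $L=\{0,1\}$ is $\FOUR$. On $\FOUR$, the \emph{conflation} $-$
exchanges $\U$ and $\I$ and fixes $\F$ and $\T$.

\subsection{Fitting programs and their models}

A \emph{Fitting program} $\PP$ is a finite set of clauses
$P(x_1,\ldots,x_n)\leftarrow\phi(x_1,\ldots,x_n)$, at most one for each
predicate. Bodies are formed from literals, equalities between terms and
elements of $\B$ by means of $\wedge,\vee,\otimes,\oplus,\exists,\forall$.
The quantifiers denote joins and meets for $\leq_t$ over the closed terms.
A program is \emph{ground} if all its predicates are nullary. It is
\emph{conventional} if $\B=\FOUR$ and it uses none of
$\otimes,\oplus,\forall,\U,\I$. If a predicate $P$ has no clause, we add
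the clause $P(x_1,\ldots,x_n)\leftarrow P(x_1,\ldots,x_n)$.

A \emph{valuation} maps ground atoms to $\B$. Orderings and operations
extend pointwise, and an element of $\B$ also denotes the corresponding
constant valuation. From now on, $\leq$ between valuations means $\leq_k$.

Let $\Phi(v)(A)$ be the value under $v$ of the body of the ground clause
with head $A$. Write $v=(v_1,v_2)$, where $v_1$ and $v_2$ take values in
$L$. The binary connectives and the quantifiers act componentwise, so
\[
\Phi(v)=\bigl(f(v_1,v_2),\,g(v_1,v_2)\bigr)
\]
with $f$ and $g$ monotone. Positive literals supply the argument $v_1$ of
$f$ and the argument $v_2$ of $g$. Negative literals supply the other two
arguments.

By a \emph{model} we always mean a supported model, that is, a fixpoint
of $\Phi$. By Tarski's theorem \cite{tarski}, the models form a complete
lattice $\M$ under $\leq$. We denote its operations by $\sqcap,\sqcup$ and
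its bounds by $\bot,\top$. In general $\sqcap$ and $\sqcup$ differ from
$\otimes$ and $\oplus$. Tarski's theorem, applied to the valuations above
$x$, also gives the following.

\begin{lemma}\label{up}
If $x\leq\Phi(x)$, there is a model $x^\uparrow\geq x$ such that
$x^\uparrow\leq u$ whenever $x\leq u$ and $\Phi(u)\leq u$. In particular,
if such an $x$ is below every member of a set of models, then it is below
their meet in $\M$.
\end{lemma}

\subsection{The $\alpha$-fixed models}

Let $\alpha\in\FOUR$. The operator ${\Psi'}^\alpha$ of \cite{lss}
evaluates the negative literals in a given valuation $v$, and then
iterates the resulting positive program from the constant valuation
$\alpha$. In our notation:
\begin{itemize}
\item the first component of ${\Psi'}^\alpha(v)$ is the least fixpoint of
$f(\cdot,v_2)$ if $\alpha_1=0$, and the greatest if $\alpha_1=1$;
\item its second component is the least fixpoint of $g(v_1,\cdot)$ if
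$\alpha_2=0$, and the greatest if $\alpha_2=1$.
\end{itemize}
In \cite{lss} an atom without a clause is given the value $\alpha$. The
clauses that we added keep this value during the iteration, so they do
not change ${\Psi'}^\alpha$.

The \emph{$\alpha$-fixed models} are the fixpoints of ${\Psi'}^\alpha$.
They belong to $\M$. The \emph{extreme oscillation points} are the least
and greatest fixpoints of ${\Psi'}^\alpha\circ{\Psi'}^\alpha$ for
$\leq_t$.

\section{Parameterized semantics under arbitrary assumptions}

In this section $\PP$ is any Fitting program over $\B$. A
\emph{hypothesis} is any valuation.

\subsection{Closure and interior operators}

The first half of the next definition follows Loyer and Straccia
\cite{awa}. The second half is its order dual.

\begin{definition}
Let $H$ be a hypothesis and $m$ a model.
\begin{itemize}
\item A valuation $y$ is \emph{$H$-safe} for $m$ if
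$y\leq H\otimes\Phi(m\oplus y)$. The model $m$ is \emph{$H$-saturated} if
$y\leq m$ for every such $y$.
\item A valuation $y$ is an \emph{$H$-bound} for $m$ if
$y\geq H\oplus\Phi(m\otimes y)$. The model $m$ is \emph{$H$-reduced} if
$m\leq y$ for every such $y$.
\end{itemize}
\end{definition}

Intuitively, a saturated model contains all the self-supporting
information that $H$ offers. In a reduced model, information beyond $H$
cannot be withdrawn without some of it being derived again.

If $y$ is $H$-safe for $m$, then $m\oplus y\leq\Phi(m\oplus y)$, and $y$
is $H$-safe for every model above $m$. Dually, if $y$ is an $H$-bound for
$m$, then $\Phi(m\otimes y)\leq m\otimes y$, and $y$ is an $H$-bound for
every model below $m$.

\begin{lemma}\label{meets}
Any meet in $\M$ of $H$-saturated models is $H$-saturated. Any join in
$\M$ of $H$-reduced models is $H$-reduced.
\end{lemma}

\pf Let $m$ be the meet of $H$-saturated models $m_j$, and let $y$ be
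$H$-safe for $m$. Then $y$ is $H$-safe for each $m_j$, so
$m\oplus y\leq m_j$. By Lemma~\ref{up}, $m\oplus y\leq m$. The second
statement is dual.\cqfd

For a set $\HH$ of hypotheses, call a model $\HH$-saturated if it is
$H$-saturated for all $H\in\HH$, and define $\HH$-reduced likewise. By
Lemma~\ref{meets}, there is a least $\HH$-saturated model $c_\HH(m)$ above
any model $m$, and a greatest $\HH$-reduced model $i_\HH(m)$ below it. We
write $c_H$ and $i_H$ when $\HH=\{H\}$.

\begin{definition}
An \emph{assumption} is a pair $\sigma=(\HH,\KK)$ of sets of hypotheses.
It is \emph{coherent} if $H\leq K$ for all $H\in\HH$ and $K\in\KK$. A
model is \emph{$\sigma$-fixed} if it is $\HH$-saturated and
$\KK$-reduced. The set of these models is denoted by $\M^\sigma$.
\end{definition}

\begin{lemma}\label{step}
Let $H\leq K$. If $n$ is a $K$-reduced model and $y$ is $H$-safe for $n$,
then $(n\oplus y)^\uparrow$ is $K$-reduced.
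\end{lemma}

\pf Put $n'=(n\oplus y)^\uparrow$, and let $u$ be a $K$-bound for $n'$.
Then $u$ is a $K$-bound for $n$, so $n\leq u$. Also
$y\leq H\leq K\leq u$. Hence $n\oplus y\leq n'\otimes u$. Since
$\Phi(n'\otimes u)\leq n'\otimes u$, Lemma~\ref{up} gives
$n'\leq n'\otimes u\leq u$.\cqfd

\begin{proposition}\label{lifting}
Let $(\HH,\KK)$ be coherent and let $m,n$ be models. If $c_\HH(m)\leq n$
and $m\leq i_\KK(n)$, then $c_\HH(m)\leq i_\KK(n)$.
\end{proposition}

\pf Put $c=c_\HH(m)$, $i=i_\KK(n)$ and $d=c\sqcap i$, so that $m\leq d$.
It is enough to show that $d$ is $\HH$-saturated, for then
$c\leq d\leq i$.

Let $y$ be $H$-safe for $d$, where $H\in\HH$. Then $y$ is $H$-safe for $c$
and for $i$. As $c$ is saturated, $y\leq c\leq n$. The model
$(i\oplus y)^\uparrow$ is therefore below $n$, and it is $\KK$-reduced by
Lemma~\ref{step}. By the definition of $i$, it is below $i$. Thus
$d\oplus y$ is below both $c$ and $i$, and Lemma~\ref{up} gives
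$y\leq d$.\cqfd

\begin{theorem}\label{laws}
For all hypotheses $H,K$ and all models $m,n$, the following laws hold.
\begin{description}
\item[(L1)] $c_H$ and $i_H$ are monotone and idempotent, and
$i_H(m)\leq m\leq c_H(m)$.
\item[(L2)] If $H\leq K$, then $c_H(m)\leq c_K(m)$ and
$i_H(m)\leq i_K(m)$.
\item[(L3)] $c_\U(m)=i_\I(m)=m$, $\;c_\I(m)=\top$ and $i_\U(m)=\bot$.
\item[(L4)] If $H\leq K$, $\;c_H(m)\leq n$ and $m\leq i_K(n)$, then
$c_H(m)\leq i_K(n)$.
\end{description}
\end{theorem}

\pf (L1) follows from the definitions. If $H\leq K$, every $K$-saturated
model is $H$-saturated and every $H$-reduced model is $K$-reduced, which
gives (L2). The only $\U$-safe valuation is $\U$, whereas $\top$ is
$\I$-safe for every model. These facts and their duals give (L3).
Finally, (L4) is a case of Proposition~\ref{lifting}.\cqfd

We call (L4) the \emph{lifting law}, because it has the form of the
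diagonal lifting property of factorization systems \cite{fk}.

\subsection{The family of $\sigma$-fixed models}

\begin{theorem}\label{family}
An assumption $\sigma=(\HH,\KK)$ has a $\sigma$-fixed model for every
Fitting program in the given language if and only if it is coherent. In
that case, for every such program:
\begin{enumerate}
\item $\M^\sigma$ is a complete lattice under $\leq_k$, with least element
$\Fix_\U^\sigma=c_\HH(\bot)$ and greatest element
$\Fix_\I^\sigma=i_\KK(\top)$;
\item these two models and the truth bounds
$\Fix_\F^\sigma=\bigwedge\M^\sigma$ and $\Fix_\T^\sigma=\bigvee\M^\sigma$
satisfy the identities {\rm(\ref{four})}, with $\sigma$ in place of
$\alpha$.
\end{enumerate}
\end{theorem}

\pf Consider the program in which every body equals its head. Here $\Phi$
is the identity, so for every model $m$ the valuation $H$ is $H$-safe and
the valuation $K$ is a $K$-bound. A $\sigma$-fixed model thus satisfies
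$H\leq m\leq K$ for all $H\in\HH$ and $K\in\KK$. Hence coherence is
necessary.

Now let $\sigma$ be coherent, and write $c=c_\HH$ and $i=i_\KK$. If $m$ is
$\KK$-reduced, then $m\leq i(c(m))$. Proposition~\ref{lifting} with
$n=c(m)$ shows that $c(m)$ is $\KK$-reduced. Dually, $i$ preserves
$\HH$-saturation. So $c\circ i$ is a monotone retraction of $\M$ onto
$\M^\sigma$, which is therefore a nonempty complete lattice. As $\bot$ is
reduced, $c(\bot)$ belongs to $\M^\sigma$, and it is below every
$\HH$-saturated model. Dually, $i(\top)$ is the greatest element.

Call these two models $l$ and $h$. Then
$\bigwedge\M^\sigma=(l_1,h_2)$ and $\bigvee\M^\sigma=(h_1,l_2)$. Since
$l_1\leq h_1$ and $l_2\leq h_2$, the four identities follow
componentwise.\cqfd

To recover the theorem of \cite{lss}, associate with a hypothesis $H$ the
assumption
\[
\widehat H=\bigl(\{H\otimes\T,\;H\otimes\F\},\;
\{H\oplus\F,\;H\oplus\T\}\bigr).
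\]
It is coherent, because $H$ lies between its two sets.

\begin{proposition}\label{alpha}
Let $\alpha\in\FOUR$. The $\widehat\alpha$-fixed models are the
$\alpha$-fixed models, and their truth bounds are the extreme oscillation
points of ${\Psi'}^\alpha$.
\end{proposition}

\pf Let $m$ be a model. The $\T$-safe valuations for $m$ are the pairs
$(y_1,0)$ with $y_1\leq f(m_1\vee y_1,m_2)$. So $m$ is $\T$-saturated if
and only if $m_1$ is the greatest fixpoint of $f(\cdot,m_2)$. Dually, $m$
is $\F$-reduced if and only if $m_1$ is the least one. The pair
$(\alpha\otimes\T,\alpha\oplus\F)$ equals $(\T,\I)$ if $\alpha_1=1$, and
$(\U,\F)$ if $\alpha_1=0$. Every model is $\I$-reduced and
$\U$-saturated. So this pair imposes exactly that $m$ and
${\Psi'}^\alpha(m)$ have the same first component. The other two
hypotheses do the same for the second component.

Write ${\Psi'}^\alpha(v)=(\varphi(v_2),\psi(v_1))$. A valuation $v$ is
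fixed by the square of this operator if and only if
$v_1=\varphi\psi(v_1)$ and $v_2=\psi\varphi(v_2)$. This says that
$(v_1,\psi(v_1))$ and $(\varphi(v_2),v_2)$ are $\alpha$-fixed. The
fixpoints of the square are thus exactly the pairs $(m_1,n_2)$ with $m$
and $n$ $\alpha$-fixed. With $l$ and $h$ as above, the least and greatest
of them for $\leq_t$ are $(l_1,h_2)$ and $(h_1,l_2)$.\cqfd

Accordingly, we write $\M^\alpha$ for $\M^{\widehat\alpha}$. For general
assumptions we have to use truth bounds rather than oscillation points.
Indeed, under $(\emptyset,\emptyset)$ the program $A\leftarrow A$ has the
fixed models $\F<_t\T$, and an anti-monotone operator cannot fix both.

For the assumption $(\{H\},\{H\})$, the least fixed model is $c_H(\bot)$.
This is the any-world counterpart of the well-founded model \cite{awa}.
No single hypothesis yields the inconsistent semantics $\Fix_\U^\I$ in
this way. The program $A\leftarrow A$ would force $H(A)=\I$, and then on
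$A\leftarrow\neg A$ we would get $c_H(\bot)=\I$, whereas
$\Fix_\U^\I=\U$. Theorem~\ref{family} covers both semantics.

\subsection{Completeness of the laws}

Suppose that each ground atom has a \emph{sort} in a finite nonempty set
$C$. A map $H\in\FOUR^C$ then defines a hypothesis, which gives each atom
the value of its sort. The defaults of \cite{lss} correspond to a single
sort.

\begin{theorem}\label{converse}
Let $M$ be a finite lattice with maps $c_H,i_H:M\to M$ for
$H\in\FOUR^C$. The following are equivalent:
\begin{enumerate}
\item these maps satisfy {\rm(L1)--(L4)};
\item there are a finite ground Fitting program over $\FOUR$, with atoms
sorted by $C$, and an isomorphism from $M$ onto its lattice of models that
carries each $c_H$ and $i_H$ to the corresponding operator of the program.
\end{enumerate}
The program can be chosen conventional if and only if, in addition, $M$
has an order-reversing involution $-$ such that, for all $H$ and $m$,
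\begin{equation}\label{sym}
-c_H(m)=i_{-H}(-m).
\end{equation}
\end{theorem}

\pf See the Appendix.\cqfd

The operators determine $\M^\sigma$ for every assumption made of
hypotheses in $\FOUR^C$. For finite ground programs over $\FOUR$, the
theorem therefore describes all these families simultaneously.

\section{Comparing the four original semantics}

We now take a single sort. By the definition of $\widehat\alpha$, the
four families are as follows.
\begin{center}
\begin{tabular}{|c|l||c|l|}
\hline
$\M^\F$ & $\F$-saturated, $\F$-reduced &
$\M^\U$ & $\F$-reduced, $\T$-reduced\\
\hline
$\M^\T$ & $\T$-saturated, $\T$-reduced &
$\M^\I$ & $\F$-saturated, $\T$-saturated\\
\hline
\end{tabular}
\end{center}

\begin{corollary}
For every Fitting program, $\M^\F\cap\M^\T=\M^\U\cap\M^\I$. Moreover, if
$m\in\M^\U$, $n\in\M^\I$ and $m\leq n$, then both $\M^\F$ and $\M^\T$ have
a member between $m$ and $n$.
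\end{corollary}

\pf The equality is read off the table. For the second statement take
$c_\F(m)$ and $c_\T(m)$. They are $\F$-reduced and $\T$-reduced,
respectively, by the proof of Theorem~\ref{family}.\cqfd

To construct programs, it is convenient to restate
Theorem~\ref{converse} in terms of sets. Let $X$ and $Y$ be subsets of a
finite lattice $M$. Call $(X,Y)$ a \emph{lifting pair} if $X$ is closed
under all meets, $Y$ is closed under all joins, and whenever $x\in X$,
$y\in Y$ and $x\not\leq y$,
\[
\text{some }x'\in X\text{ has }x\sqcap y\leq x'<x,
\quad\text{or}\quad
\text{some }y'\in Y\text{ has }y<y'\leq x\sqcup y .
\]

\begin{lemma}\label{pairs}
Let $(X_\F,Y_\F)$ and $(X_\T,Y_\T)$ be lifting pairs in a finite lattice
$M$. Up to isomorphism, $M$ is the lattice of models of a finite ground
program over $\FOUR$ whose $H$-saturated models form $X_H$ and whose
$H$-reduced models form $Y_H$, for $H=\F,\T$. If an order-reversing
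involution of $M$ maps $X_\F$ onto $Y_\F$ and $X_\T$ onto $Y_\T$, the
program can be chosen conventional.
\end{lemma}

\pf For $H=\F,\T$, let $c_H(m)$ be the least member of $X_H$ above $m$,
and $i_H(m)$ the greatest member of $Y_H$ below $m$. Define the other
operators by (L3). Then (L1) and (L2) hold, and (L4) is trivial if $H=\U$
or $K=\I$. In the remaining case, $H=K\in\{\F,\T\}$. Put $x=c_H(m)$ and
$y=i_H(n)$. The premises of (L4) give $m\leq x\sqcap y$ and
$x\sqcup y\leq n$. An element $x'$ or $y'$ as above would contradict the
minimality of $x$ or the maximality of $y$, so $x\leq y$. An involution as
in the statement satisfies (\ref{sym}). Now apply
Theorem~\ref{converse}.\cqfd

Our first application shows that being lattices is the only constraint on
the pessimistic and optimistic families, even when they are taken
together.

\begin{corollary}
Let $N_\F$ and $N_\T$ be nonempty subsets of a finite lattice $M$, each a
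lattice under the induced order. Then $(M,N_\F,N_\T)$ is isomorphic to
$(\M,\M^\F,\M^\T)$ for some finite ground program over $\FOUR$.
\end{corollary}

\pf Let $N$ be either subset. Let $\pi(z)$ be the join in $N$ of the
members of $N$ below $z$. This is a monotone retraction of $M$ onto $N$.
Put $X=\{z:\pi(z)\leq z\}$ and $Y=\{z:z\leq\pi(z)\}$. These sets are closed
under meets and joins, respectively, and $X\cap Y=N$.

Let $x\in X$, $y\in Y$ and $x\not\leq y$. Put $d=x\sqcap y$, so that
$\pi(d)\leq x$. If $\pi(d)\leq y$, then $d\in X$ and we take $x'=d$.
Otherwise we take $y'=y\sqcup\pi(d)$. So $(X,Y)$ is a lifting pair, and
Lemma~\ref{pairs} applies.\cqfd

We turn to the sixteen valuations $\Fix_\beta^\alpha$. By (\ref{four}),
they are determined by the eight models with $\beta\in\{\U,\I\}$. Two of
these are $\Fix_\U^\U=\bot$ and $\Fix_\I^\I=\top$. We name the other six
\[
p=\Fix_\U^\F,\quad p'=\Fix_\I^\F,\quad
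o=\Fix_\U^\T,\quad o'=\Fix_\I^\T,\quad
s=\Fix_\U^\I,\quad t=\Fix_\I^\U .
\]

\begin{theorem}\label{extremal}
For every Fitting program over $\B$:
\begin{description}
\item[(E1)] $p\leq p'$, $\;o\leq o'$, $\;p\sqcup o\leq s$ and
$t\leq p'\sqcap o'$;
\item[(E2)] $\{p,\;p'\sqcap s\}\cap\{o,\;o'\sqcap s\}\subseteq\{s\}$;
\item[(E3)] $\{p',\;p\sqcup t\}\cap\{o',\;o\sqcup t\}\subseteq\{t\}$.
\end{description}
Conversely, let $p,p',o,o',s,t$ be elements of a finite lattice $\Lambda$
that satisfy {\rm(E1)--(E3)}. Then $\Lambda$ embeds, as a bounded lattice,
in the lattice of models of a finite ground program over $\FOUR$, in such
a way that these elements become the six models above. If an
order-reversing involution of $\Lambda$ exchanges $p$ with $p'$, $o$ with
$o'$ and $s$ with $t$, the program can be chosen conventional.

Consequently, a quantifier-free formula in the language of bounded
lattices holds of the six models for all programs over all bilattices
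$\B$ if and only if it follows from {\rm(E1)--(E3)} and the axioms of
bounded lattices.
\end{theorem}

\pf {\it Necessity.} By Theorem~\ref{family}, $p$ is the least
$\F$-saturated model, $o$ is the least $\T$-saturated model, and $s$ is
the least model with both properties. Dually, $p'$, $o'$ and $t$ are the
greatest models that are $\F$-reduced, $\T$-reduced, and both. Together
with $p'\in\M^\F$ and $o'\in\M^\T$, this gives (E1). By
Lemma~\ref{meets}, $p$ and $p'\sqcap s$ are $\F$-saturated, while $o$ and
$o'\sqcap s$ are $\T$-saturated. A member of both sets in (E2) is therefore
above $s$, and it is also below $s$. The proof of (E3) is dual.

\medskip
{\it Sufficiency.} Let $M=\Lambda\times\Lambda$, and identify
$z\in\Lambda$ with $(z,z)$. Put
\[
a=p'\sqcap s,\qquad b=p\sqcup t,\qquad
e=(a\sqcap b,\;a),\qquad e'=(b,\;a\sqcup b).
\]
Then $p\leq e\leq a$ and $b\leq e'\leq p'$. Moreover $e\sqcup b=e'$ and
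$a\sqcap e'=e$. The sets
\[
X_\F=\{p,e,a,p',s,\top\},\qquad Y_\F=\{\bot,t,p,b,e',p'\}
\]
are closed under meets and joins, respectively. The least member of
$X_\F$ is $p$, and the greatest member of $Y_\F$ is $p'$.

To see that they form a lifting pair, let $x\in X_\F$, $y\in Y_\F$ and
$x\not\leq y$. If $x\not\leq p'$, take $x'=x\sqcap p'$. If $p\not\leq y$,
take $y'=y\sqcup p$. Otherwise $x$ and $y$ both lie between $p$ and $p'$.
If $x=p'$, take $y'=p'$. If $y=p$, take $x'=p$. There remains the case
$x\in\{e,a\}$ and $y\in\{b,e'\}$. Here $a\not\leq b$, so $e<a$ and $b<e'$.
If $y=b$, take $y'=e'$. If $y=e'$, then $x=a$, and we take $x'=e$.

Define $\tilde a,\tilde b,\tilde e,\tilde e'$ and the lifting pair
$(X_\T,Y_\T)$ in the same way from $o$ and $o'$, but with the two
coordinates of $M$ exchanged. Lemma~\ref{pairs} gives a program for which
$p,p',o,o'$ are as required. For this program, $\Fix_\U^\I$ is the least
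member of $X_\F\cap X_\T$. It is below $s$, so it belongs to
\[
\{p,e,a,s\}\cap\{o,\tilde e,\tilde a,s\}.
\]
Either $e=a$, or the first coordinate of $e$ is strictly below the second.
Either $\tilde e=\tilde a$, or the first coordinate of $\tilde e$ is
strictly above the second. The intersection therefore equals
$\{p,a,s\}\cap\{o,\tilde a,s\}$, which is $\{s\}$ by (E2). Dually, (E3)
gives $\Fix_\I^\U=t$.

If $\Lambda$ has an involution $-$ as in the statement, then
$(z,w)\mapsto(-w,-z)$ maps $X_\F$ onto $Y_\F$ and $X_\T$ onto $Y_\T$. The
program can then be chosen conventional.

\medskip
{\it The last statement.} Suppose that a quantifier-free formula fails at
six elements of a bounded lattice that satisfy (E1)--(E3). Take the two
bounds and the values of all subterms of the formula and of (E1)--(E3),
and close this finite set under joins. The result is a finite lattice in
which all those subterms keep their values. By sufficiency, the formula
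fails for some program.\cqfd

Condition (E2) includes the fact announced in the Introduction: if $p=o$,
then $s=p$. The theorem also bears on the combination of semantics. The
consensus $p\otimes o$ proposed in \cite{lss} need not be a supported
model, but $p\sqcap o$ is always the greatest one below it. Such
combinations can be continued indefinitely.

\begin{corollary}
Two lattice terms in $p,o,t$ denote the same model for all finite ground
programs over $\FOUR$ only if they are equal in all lattices. Hence these
terms define infinitely many different semantics.
\end{corollary}

\pf If the terms differ in some lattice, then, as above, they differ at
elements $p,o,t$ of a finite lattice $\Lambda$. Put $p'=o'=s=\top$. In
$\Lambda\times(\FOUR,\leq_k)$, give $p,p',o,o',s,t$ the second coordinates
$\F,\F,\T,\T,\I,\U$. The terms still differ, (E1) holds, and the
intersections in (E2) and (E3) are empty. So Theorem~\ref{extremal}
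applies. Finally, the free lattice on three generators is infinite
\cite{fjn}.\cqfd

\section{Conclusion}

The identities of Fitting and of Loyer, Spyratos and Stamate hold for
every coherent assumption. They rest on the existence of least and
greatest fixed models, which in turn follows from the lifting law.
Together with three elementary laws, the lifting law characterizes the
joint order structure of the families for finite ground programs over
$\FOUR$ and defaults on finitely many sorts.

The characterization is up to isomorphism, and the construction chooses
its own atoms. We have not determined which structures can be realized on
a prescribed set of atoms, or which infinite ones arise from finite
programs with function symbols.

\appendix
\section*{Appendix - Proof of Theorem 3}

We first describe programs over $\FOUR$ as monotone maps. We then use the
laws to build one monotone function on a power of $M$, and finally we
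turn this function into a program.

Identify a valuation $v$ over $\FOUR$ with the set of literals $\ell$ such
that $v(\ell)\geq_k\T$. Then $\leq_k$ is inclusion. If $\bar\ell$ denotes
the complementary literal, conflation is given by
$-v=\{\ell:\bar\ell\notin v\}$.

\begin{lemma}\label{maps}
On a finite set of atoms, every monotone map $\Theta$ on sets of literals
is the operator $\Phi$ of a ground program over $\FOUR$. The program can
be chosen conventional if and only if $\Theta$ commutes with conflation.
\end{lemma}

\pf For the first statement, use the clauses
\[
A\leftarrow
\Bigl(\T\otimes\bigoplus_{v:\,A\in\Theta(v)}\ \bigotimes_{\ell\in v}\ell\Bigr)
\oplus
\Bigl(\F\otimes\bigoplus_{v:\,\neg A\in\Theta(v)}\
\bigotimes_{\ell\in v}\bar\ell\Bigr),
\]
where empty meets and joins denote the appropriate constants.

Conflation commutes with $\wedge,\vee,\neg$ and fixes $\F$ and $\T$. So it
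commutes with the operator of a conventional program. Conversely, suppose
that it commutes with $\Theta$, and use the clauses
$A\leftarrow\bigvee_{v:\,A\in\Theta(v)}\bigwedge_{\ell\in v}\ell$. Then
$\Phi(v)$ and $\Theta(v)$ contain the same atoms, for every $v$. They also
contain the same negated atoms, since $\neg A\in\Theta(v)$ if and only if
$A\notin\Theta(-v)$, and likewise for $\Phi$.\cqfd

The implication from 2 to 1 is Theorem~\ref{laws}. For a conventional
program, conflation commutes with $\Phi$ and reverses $\leq_k$. It
therefore maps the $H$-saturated models onto the $(-H)$-reduced ones,
which gives (\ref{sym}). From now on we assume (L1)--(L4) and construct a
program.

Let $N=C\cup\{\neg\gamma:\gamma\in C\}$. If $A$ has sort $\gamma$, say that
the literal $A$ has \emph{type} $\gamma$ and that $\neg A$ has type
$\neg\gamma$. A hypothesis in $\FOUR^C$ is then a subset $S$ of $N$; as a
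valuation, it consists of all literals with type in $S$. Put
$j_S=i_{N\setminus S}$. By (L2) and (L3), $c_S$ increases with $S$, $j_S$
decreases with $S$, and $c_\emptyset$ and $j_\emptyset$ are the identity.
Law (L4) applies to $c_S$ and $j_R$ whenever $S\cap R=\emptyset$.

A \emph{profile} is a family $d=(d_Q)$ of elements of $M$, indexed by the
nonempty subsets $Q$ of $N$. Profiles are ordered coordinatewise. For
$S\subsetneq N$, let $\langle S,u,z\rangle$ be the profile whose
coordinate $Q$ is $u$ if $Q\subseteq S$, and $z$ otherwise.

\begin{lemma}\label{rmap}
There is a monotone map $r$ from profiles to $M$ such that, for all
$S\subsetneq N$ and $z\in M$,
\begin{equation}\label{req}
\begin{aligned}
r\langle S,c_S(z),z\rangle&=r\langle S,\top,z\rangle=c_S(z),\\
r\langle S,j_S(z),z\rangle&=r\langle S,\bot,z\rangle=j_S(z).
\end{aligned}
\end{equation}
In particular, $r$ maps the constant profile $z$ to $z$.
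\end{lemma}

\pf For $S,R\subsetneq N$ and $z,w\in M$, consider the following pairs,
each made of a profile and a value:
\[
\begin{array}{lll}
\text{lower pairs:} &
\bigl(\langle S,c_S(z),z\rangle,\;c_S(z)\bigr), &
\bigl(\langle S,\bot,z\rangle,\;j_S(z)\bigr);\\[3pt]
\text{upper pairs:} &
\bigl(\langle R,\top,w\rangle,\;c_R(w)\bigr), &
\bigl(\langle R,j_R(w),w\rangle,\;j_R(w)\bigr).
\end{array}
\]
We claim that if the profile of a lower pair is below that of an upper
pair, then the same holds for their values. Coordinate $N$ gives
$z\leq w$. There are four cases, according to the two values.
\begin{itemize}
\item $j_S(z)$ and $c_R(w)$. Here $j_S(z)\leq z\leq w\leq c_R(w)$.
\item $c_S(z)$ and $c_R(w)$. If $S\subseteq R$, use (L1) and (L2).
Otherwise coordinate $S$ gives $c_S(z)\leq w\leq c_R(w)$.
\item $j_S(z)$ and $j_R(w)$. If $R\subseteq S$, use (L1) and (L2).
Otherwise coordinate $R$ gives $j_S(z)\leq z\leq j_R(w)$.
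\item $c_S(z)$ and $j_R(w)$. If $S\cap R\neq\emptyset$, coordinate
$S\cap R$ gives the claim. Otherwise $c_S(z)\leq w$, by coordinate $S$ if
$S\neq\emptyset$ and by $z\leq w$ if $S=\emptyset$. In the same way
$z\leq j_R(w)$. Now (L4) gives $c_S(z)\leq j_R(w)$.
\end{itemize}
We conclude by the usual formula for extending a monotone map into a
complete lattice. Let $r(d)$ be the join of the values of the lower pairs
whose profiles are below $d$. Then $r$ is monotone. On the profile of a
lower pair it is at least the value of that pair. By the claim, on the
profile of an upper pair it is at most the value of that pair. Since
$\langle S,c_S(z),z\rangle\leq\langle S,\top,z\rangle$ and
$\langle S,\bot,z\rangle\leq\langle S,j_S(z),z\rangle$, the equalities
(\ref{req}) follow. The last assertion is the case $S=\emptyset$.\cqfd

{\it Part 1: the program.} A \emph{register} is a set
$\rho=\{\ell_k:k\in M\}$ of literals of one type. For each nonempty
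$Q\subseteq N$, create a \emph{line} of type $Q$, that is, a sequence of
registers whose types list $Q$ without repetition. Use a new atom for
every literal. These lines form \emph{bank} 0. Complementing all literals
turns each register $\rho$ into a register $\bar\rho$, and the line of
type $Q$ into a line of type $\bar Q$, where the bar exchanges $\gamma$
and $\neg\gamma$. These lines form bank 1. Every literal now lies in
exactly one register, and each bank has exactly one line of each type.

For each register $\rho$, choose monotone maps $\enc_\rho$ from $M$ to the
subsets of $\rho$, and $\dec_\rho$ in the opposite direction, such that
$\dec_\rho(\enc_\rho(z))=z$. Choose also monotone maps $r_0$ and $r_1$
satisfying (\ref{req}). One possible choice is $r_0=r_1=r$ and
\[
\enc_\rho(z)=\{\ell_k:k\leq z\},\qquad
\dec_\rho(Y)=\bigsqcup\{k:\ell_k\in Y\}.
\]
Parts 2 and 3 hold for any choice.

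In a valuation $v$, the \emph{content} of $\rho$ is $v\cap\rho$ and its
\emph{reading} is $\dec_\rho(v\cap\rho)$. The profile of a bank has as its
coordinate $Q$ the reading of the last register of the line of type $Q$.
The \emph{input} of a register is the reading of its predecessor in its
line. For a first register in bank $b$, the input is instead $r_b$ applied
to the profile of the other bank. Let $\Phi(v)$ be the valuation in which
each register $\rho$ contains the image under $\enc_\rho$ of its input in
$v$. This map is monotone, so by Lemma~\ref{maps} it is the operator of a
program.

\medskip
{\it Part 2: its models.} For $z\in M$, let $v_z$ be the valuation in
which each register $\rho$ contains $\enc_\rho(z)$. Since $r_0$ and $r_1$
map the constant profile $z$ to $z$, every $v_z$ is a model.

Conversely, in a model the reading of each register equals its input. So
all registers of bank $b$ have the same input $z_b$, and the profile of
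that bank is constant. Applying $r_0$ gives $z_0=z_1$, and the model is
$v_{z_0}$. As the maps $\enc_\rho$ and $\dec_\rho$ are monotone,
$z\mapsto v_z$ is an isomorphism from $M$ onto $\M$.

\medskip
{\it Part 3: its operators.} Operators satisfying (L1) are determined by
their fixpoints. So it suffices to prove, for all $S\subseteq N$, that
\begin{itemize}
\item[(a)] $v_z$ is $S$-saturated if and only if $c_S(z)=z$;
\item[(b)] $v_z$ is $(N\setminus S)$-reduced if and only if $j_S(z)=z$.
\end{itemize}
For $S=\emptyset$ and $S=N$ this follows from (L3), which holds both in
$M$ and in $\M$. Let $S$ be nonempty and different from $N$.

Suppose that $v_z$ is $S$-saturated, and put $u=c_S(z)$. Let $y$ have
content $\enc_\rho(u)$ in every register $\rho$ of every line whose type
is included in $S$, and empty content elsewhere. All literals of $y$ have
type in $S$. In $v_z\cup y$ both banks have profile
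$\langle S,u,z\rangle$. By (\ref{req}), every register of those lines has
input $u$, so $y\subseteq\Phi(v_z\cup y)$. Thus $y$ is $S$-safe. Hence
$y\subseteq v_z$, which gives $u\leq z$ and so $u=z$.

Conversely, suppose that $c_S(z)=z$, and let $y$ be $S$-safe for $v_z$. Put
$x=v_z\cup y$, so that $x\subseteq\Phi(x)$. In $x$, the reading of each
register is then below its input, so readings do not increase along a
line. A register whose type is not in $S$ has reading $z$. Hence a line
whose type is not included in $S$ ends with a reading below $z$, and both
profiles are below $\langle S,\top,z\rangle$. By (\ref{req}), the inputs of
the first registers are below $c_S(z)=z$. All inputs are therefore below
$z$, and $y\subseteq\Phi(x)\subseteq v_z$. This proves (a).

The proof of (b) is dual. Put $u=j_S(z)$. Let $y$ have content
$\enc_\rho(u)$ on the lines whose type is included in $S$, and full
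content elsewhere. Then $y$ is an $(N\setminus S)$-bound for $v_z$, so
$z\leq u$ if $v_z$ is reduced. Conversely, let $j_S(z)=z$, let $y$ be any
$(N\setminus S)$-bound for $v_z$, and put $x=v_z\cap y$. Since
$\Phi(x)\subseteq x$, readings in $x$ do not decrease along a line. Both
profiles are thus above $\langle S,\bot,z\rangle$, all inputs are above
$z$, and $v_z\subseteq\Phi(x)\subseteq y$.

\medskip
{\it Part 4: the conventional case.} Assume (\ref{sym}), which now reads
$-c_S(z)=j_{\bar S}(-z)$. For a profile $d$, define $d^*$ by
$d^*_Q=-d_{\bar Q}$. Keep the choices displayed in Part 1 for bank 0, with
$r_0=r$. For bank 1 choose
\begin{align*}
r_1(d)&=-r(d^*),\\
\enc_{\bar\rho}(z)&=\{\bar\ell:\ell\in\rho\setminus\enc_\rho(-z)\},\\
\dec_{\bar\rho}(Y)&=-\dec_\rho(\{\ell\in\rho:\bar\ell\notin Y\}).
\end{align*}
These maps are monotone, and $\dec_{\bar\rho}(\enc_{\bar\rho}(z))=z$. Since
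$\langle S,u,z\rangle^*=\langle\bar S,-u,-z\rangle$, the map $r_1$
satisfies (\ref{req}). So Parts 2 and 3 apply.

Let $\rho$ be a register of bank 0. By construction, the involution of $M$
exchanges the reading of $\rho$ in $-v$ with the reading of $\bar\rho$ in
$v$, for every $v$. In particular, if bank 0 has profile $d$ in $v$, then
bank 1 has profile $d^*$ in $-v$. By the definition of $r_1$, it follows
that if $\bar\rho$ has input $z$ in $v$, then $\rho$ has input $-z$ in
$-v$. The definition of $\enc_{\bar\rho}$ now gives, for $\ell\in\rho$,
\[
\bar\ell\in\Phi(v)\iff\ell\notin\Phi(-v).
\]
Replacing $v$ by $-v$ gives the same equivalence for the literals of
bank~1. Hence $\Phi$ commutes with conflation, and Lemma~\ref{maps}
provides a conventional program.\cqfd

\end{document}
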